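# Dimension-Free Edge Isoperimetry and Conductance on Linear Extensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a universal constant factor, the conductance of the Karzanov–Khachiyan chain on the linear extensions of every finite poset that is not totally ordered. The cutset expansion of the underlying graph is $\Theta(1/\sigma)$, where $\sigma$ is the largest standard deviation of the position of an element. The proof uses the recently proved Kannan–Lovász–Simonovits theorem. Independently of that theorem, we prove an edge-isoperimetric inequality in which the number $n$ of elements is replaced by the range $r$, the largest number of elements incomparable to one element. We also bound the log-Sobolev constant by $\Omega(1/(nr^4))$ and the mixing time by $O(nr^4\log n)$. The exponent 4 cannot be lowered.

## 1. INTRODUCTION

The linear extensions of an $n$-element poset form the vertex set $V$ of a graph, in which two extensions are joined if they differ by an adjacent transposition. Karzanov and Khachiyan [16] proved that the random walk on this graph mixes rapidly by identifying its vertices with simplexes that tile a convex body. Dyer and Frieze [11] sharpened the geometry, which gives cutset expansion at least $1/n$. Montenegro and Son [18] extended this to small sets: when $x=|S|/|V|\le 1/2$,

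$$\frac{|Cut(S)|}{|S|}\ \ge\ \frac{1+\log(1/x)}{2n}. \tag{1}$$

Their other geometric example is the grid $[k]^d$, for which they obtain $(1+\log(1/x))/k$, whatever the dimension $d$. However, the grid is itself a graph of linear extensions. Take a chain of $k-1$ elements together with an isolated point, and stack $d$ copies on top of one another. Here $n=kd$, so (1) loses a factor of $d$ on a graph where the same method is known to lose only a constant. This suggests a question. *What is the side length of a poset, that is, which parameter really governs the cuts in its graph?*

There are two natural candidates. The *range* $r$ is the largest number of elements incomparable to a single element, so it measures how far an element can move. The largest standard deviation $\sigma$ of an element's position measures how far an element typically moves. We assume throughout that the poset is not totally ordered, and write $c,C$ for positive universal constants.

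Our first result (Theorem 3.5) is that every nonempty $S\subseteq V$ satisfies

$$\frac{|Cut(S)|}{|S|}\ \ge\ \frac cr\,\log\frac{|V|}{|S|}.$$

Up to the constant, this contains (1) as well as the logarithmic inequalities for the grid and the hypercube [5, 18]. For every poset, the coefficient is optimal to within a factor $O(\log 2r)$. The same argument gives log-Sobolev constant $\rho=\Omega(1/(nr^4))$ and mixing time $\tau=O(nr^4\log n)$ (Theorem 3.6). In particular, the walk mixes in $O(n\log n)$ steps on posets of bounded range.

Our second result (Theorem 4.3) identifies the cutset expansion of each poset:

$$\frac c\sigma\ \le\ \min_{0<|S|\le|V|/2}\frac{|Cut(S)|}{|S|}\ \le\ \frac C\sigma .$$

Moreover, a cut of the form "element $a$ is among the first $k$" is always within a constant factor of the sparsest. The lower bound uses the conjecture of Kannan, Lovász and Simonovits (KLS) [15], proved in the preprints [2, 3, 19]. It does not follow by simply applying that theorem to the convex body. The coordinates of a random point of the body carry extra noise, for which the direct estimate is $\sqrt r$, and this has to be removed. Without the KLS theorem our proof gives the lower bound $c/(\sigma\log(2+\sigma))$.

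The general bounds we know of for this walk are stated in terms of $n$. Following Bubley and Dyer [7], Wilson [22] proved $\tau=O(n^3\log n)$, which is sharp for the antichain. Our bound is smaller whenever $r=o(\sqrt n)$. Wang [21] recently obtained optimal mixing for a different walk, which makes long moves. The parameters $r$ and $\sigma$ were compared by Aires and Kahn [1] in their work on balanced pairs.

Section 2 fixes notation and states the theorems we quote. Section 3 treats the range and Section 4 the variance. Section 5 has observations and open problems, and the Appendix proves a technical lemma.

## 2. PRELIMINARIES

Let $(P,\prec)$ be the poset, and write a linear extension as a word $u=u_1\cdots u_n$. Probabilities and expectations refer to the uniform distribution $\pi$ on $V$. Let $\mathrm{pos}_a$ be the position of $a$ in $u$, and put

$$m_a=E\,\mathrm{pos}_a,\qquad \sigma^2=\max_a \mathrm{Var}(\mathrm{pos}_a).$$

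If $a$ is incomparable to exactly $j$ elements, then $\mathrm{pos}_a$ takes $j+1$ consecutive values. So no position varies by more than $r$.

For $1\le k<n$, let $s_k$ be the involution of $V$ that exchanges $u_k$ and $u_{k+1}$ if they are incomparable, and fixes $u$ otherwise. The *Karzanov–Khachiyan chain* applies each $s_k$ with probability $p=1/(2(n-1))$, and otherwise does nothing. Its *conductance function* and the *cutset expansion* of its graph are

$$\Phi(x)=p\min_{0<|S|\le x|V|}\frac{|Cut(S)|}{|S|},\qquad h=\Phi(1/2)/p,$$

where $Cut(S)$ is the set of edges leaving $S$. For $f:V\to\mathbb R$ define

$$D_kf=\tfrac12E|f-f\circ s_k|,\qquad Df=\sum_kD_kf,\qquad \mathcal E_kf=\tfrac14E(f-f\circ s_k)^2 .$$

Then $D1_S=|Cut(S)|/|V|$, and we have the co-area formula $Df=\int D1_{\{f>t\}}\,dt$. Write $\mathrm{Ent}\,f=E(f\log f)-Ef\log Ef$, so that $\mathrm{Ent}\,1_S=x\log(1/x)$ when $\pi(S)=x$. The *log-Sobolev constant* $\rho$ is the largest number for which

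$$\rho\,\mathrm{Ent}(f^2)\le\frac1{n-1}\sum_k\mathcal E_kf\quad\text{for all }f.$$

The spectral gap $\lambda$ is defined with $\mathrm{Var}\,f$ in place of $\mathrm{Ent}(f^2)$. The mixing time $\tau$ is the time needed to reach variation distance $1/e$ from the worst starting point.

We will encode $u$ by its initial segments $I_k=\{u_1,\dots,u_k\}$. The move $s_k$ changes only $I_k$. The sequence $I_0,\dots,I_n$ is Markov, since given $I_k$ the orders on $I_k$ and on its complement are independent.

For an interval $B=\{j+1,\dots,l-1\}$, let $E_B$, $\mathrm{Var}_B$ and $\mathrm{Ent}_B$ be conditional on $(I_k)_{k\notin B}$. Under this conditioning $u_{j+1}\cdots u_l$ is a uniform linear extension of $I_l\setminus I_j$. That poset has range at most $r$, and its moves are the $s_k$ with $k\in B$. Disjoint, non-adjacent intervals are conditionally independent given the remaining $I_k$. Also, $s_k$ commutes with $E_B$ unless $k$ is in or adjacent to $B$.

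We quote four results. The first is also stated in [18, Theorems 2.3 and 2.4].

**THEOREM 2.1 (HOUDRÉ [14]; DIACONIS & SALOFF-COSTE [10]).** *A lazy, irreducible, reversible chain with uniform stationary distribution on $V$ satisfies*

$$\rho\ge c\inf_{1/|V|\le x\le1/2}\frac{\Phi(x)^2}{\log(1/x)},\qquad \tau\le\frac C\rho\,(2+\log\log|V|).$$

Call two finite-valued random variables *$\epsilon$-independent* if each joint probability lies between $1-\epsilon$ and $1+\epsilon$ times the product of the marginal probabilities. Fix $\epsilon_0=1/200$.

**THEOREM 2.2 (CAPUTO, MENZ & TETALI).** *Let $Y_1,\dots,Y_N$ be a finite-valued Markov sequence whose consecutive terms are $\epsilon_0$-independent, and let $Y_{-i}=(Y_j)_{j\ne i}$. Every nonnegative function $g$ of the sequence satisfies*

$$\mathrm{Ent}\,g\le2\sum_iE\,\mathrm{Ent}(g\mid Y_{-i}).$$

*The same holds with $\mathrm{Var}$ in place of $\mathrm{Ent}$.*

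This is [8, Corollary 2.3 and Proposition 1.1], with the product of the marginals as reference measure and the logarithms of the probability ratios as nearest-neighbor interactions.

**THEOREM 2.3 (STANLEY [20]).** *For each $a\in P$, the sequence $\Pr(\mathrm{pos}_a=k)$ is log-concave in $k$.*

**THEOREM 2.4 (KLS THEOREM [2, 3, 19]).** *Let $\mu$ be the uniform distribution on a convex body $K$, with covariance matrix $\Sigma$. Let $Z$ be the image of the Euclidean unit ball under $\Sigma^{1/2}$. If $A\subseteq K$ is a finite union of polytopes, then*

$$\liminf_{t\downarrow0}\frac{\mu((A+tZ)\setminus A)}t\ge c\min\{\mu(A),1-\mu(A)\}.$$

## 3. RANGE AND EDGE-ISOPERIMETRY ON LINEAR EXTENSIONS

We first use geometry on sets that depend on only a short stretch of the sequence $(I_k)$. We then show that distant stretches are nearly independent, which lets us pass to arbitrary sets.

### 3.1 Isoperimetry

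Let $K=\{y\in[0,n]^P: y_a\le y_b\text{ whenever }a\prec b\}$. It is tiled by the congruent simplexes

$$K_u=\{0\le y_{u_1}\le\dots\le y_{u_n}\le n\},\qquad u\in V.$$

Let $X$ have the uniform distribution $\mu$ on $K$, coupled with $u$ so that $X\in K_u$.

Given $u$, put $d=|\mathrm{pos}_a-\mathrm{pos}_b|$. Then $|X_a-X_b|$ is distributed as the $d$-th smallest of $n$ independent uniform points in $[0,n]$. It has mean $dn/(n+1)$ and variance at most $d$, so the law of total variance gives

$$\mathrm{Var}(X_a-X_b)\le4\sigma^2+2\sigma+|m_a-m_b|. \tag{2}$$

For $R\le n$, the number $N$ of these points in $[0,R]$ has $E2^{-N}\le e^{-R/2}$. Hence for all $R>0$,

$$\Pr(|X_a-X_b|>R\mid u)\le2^de^{-R/2}. \tag{3}$$

The next lemma says that $K$ need only be narrow in the directions that the cut actually crosses. Part (i) differentiates the Brunn–Minkowski inequality, as in Bobkov [4].

**LEMMA 3.1.** *Let $0<x=\pi(S)<1$ and $R>0$. Let $\Pi$ be the set of pairs of elements exchanged by edges of $Cut(S)$.*

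*(i) If with probability $\theta>0$ we have $|X_a-X_b|\le R$ for all $\{a,b\}\in\Pi$, then*
$$|Cut(S)|\ge |S|\log(\theta/x)/R.$$

*(ii) If $\mathrm{Var}(X_a-X_b)\le R^2$ for all $\{a,b\}\in\Pi$, then*
$$|Cut(S)|\ge c\min\{|S|,|V\setminus S|\}/R.$$

**Proof** Let $A=\bigcup_{u\in S}K_u$. In case (i), let $G\subseteq K$ be the set where the stated inequalities hold, and put $A_t=(1-t)A+tG$. In case (ii), put $A_t=K\cap(A+tZ)$. In both cases each $z\in A_t$ is within $O(t)$ of a point $y\in A$ such that

$$\{a,b\}\in\Pi\ \text{ and }\ y_a\le y_b\quad\Longrightarrow\quad z_a-z_b\le tR .$$

In this proof the implied constants may depend on $P$.

Suppose $z\notin A$. Then $y\in K_u$ and $z\in K_v$ for some $u\in S$ and $v\notin S$. Every pair that $u$ and $v$ order differently has $|z_a-z_b|=O(t)$. The points with two such pairs have measure $O(t^2)$. For any other $z$, the pair $uv$ is an edge of $Cut(S)$, and the two consecutive coordinates of $z$ exchanged by this edge differ by at most $tR$. Such points fill at most a fraction $1-(1-tR/n)^n\le tR$ of $K_v$. Therefore

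$$\mu(A_t\setminus A)\le tR\,|Cut(S)|/|V|+O(t^2).$$

In case (i), Brunn–Minkowski gives $\mu(A_t)\ge x^{1-t}\theta^t=x+tx\log(\theta/x)+O(t^2)$, and we let $t\to0$. In case (ii) we apply Theorem 2.4. □

Let $W\subseteq\{1,\dots,n-1\}$ be an interval. Say that a set or function is *determined by $W$* if it depends only on $(I_k)_{k\in W}$. Let $P_W$ consist of the elements that can occupy position $k$ or $k+1$ for some $k\in W$. If $S$ is determined by $W$, then all its cut edges exchange two elements of $P_W$. Since positions vary by at most $r$,

$$|P_W|\le|W|+2r+1. \tag{4}$$

**LEMMA 3.2.** *If $S$ is determined by $W$, then $\mathrm{Ent}\,1_S\le C(r+\log|W|)\,D1_S$.*

**Proof** Suppose first that $0<x=\pi(S)\le1/2$. Two elements exchanged by an edge can occupy a common position, so they are at most $2r$ apart in every extension. Take $R=3r+4\log|P_W|+3$. By (3) and a union bound, Lemma 3.1(i) applies with $\theta\ge3/4$. Since $\log(\theta/x)\ge\frac12\log(1/x)$, the claim follows from (4).

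For $x>1/2$, apply this to the complement and use $x\log(1/x)\le1-x\le(1-x)\log_2\frac1{1-x}$. □

### 3.2 Decay of Correlations

Brightwell [6] showed that in posets of bounded range the influence of remote elements dies out. We need the scale on which this happens. The idea is to use Average Conductance [17] along the sequence $(I_k)$, with the position $k$ playing the role of time. We use its spectral profile form [13].

**THEOREM 3.3.** *There is an integer $\ell$ with $2\le\ell\le Cr^2$ such that $(I_k)_{k\le j}$ and $(I_k)_{k\ge j+\ell}$ are $\epsilon_0$-independent whenever $0\le j\le n-\ell$.*

**Proof** Let $\phi\ge0$ be a function of $I_k$ with $\Pr(\phi>0)\le x\le1/2$. Apply Lemma 3.2 with $W=\{k\}$ to the level sets of $\phi^2$, and then Cauchy–Schwarz:

$$\frac cr\log(1/x)\,E\phi^2\le D_k(\phi^2)\le2\,(\mathcal E_k\phi)^{1/2}(E\phi^2)^{1/2}.$$

So for some $\beta=c/r^2$,

$$\mathcal E_k\phi\ge2\beta\log^2(1/x)\,E\phi^2. \tag{5}$$

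We may assume $0<j<n-\ell$. Fix a possible value $I$ of $I_j$. Put $g=1_{\{I_j=I\}}/\Pr(I_j=I)$, and for $k\ge j$ let $g_k=E(g\mid I_k)$ and $M_k=Eg_k^2$. The Markov property gives $g_{k+1}=E(g_k\mid I_{k+1})$. Now $\mathcal E_kg_k$ is the squared $L^2$ distance from $g_k$ to the $s_k$-invariant functions, and $g_{k+1}$ is such a function. Hence

$$M_k-M_{k+1}=E(g_k-g_{k+1})^2\ge\mathcal E_kg_k. \tag{6}$$

Suppose $M_k\ge8$, and let $\phi=(g_k-M_k/4)_+$. Since $Eg_k=1$ and $\phi^2\ge g_k^2-M_kg_k/2$, we have $\Pr(\phi>0)\le4/M_k$ and $E\phi^2\ge M_k/2$. Also $\mathcal E_k\phi\le\mathcal E_kg_k$. With $y_k=\log(M_k/4)$, inequalities (5) and (6) give

$$y_{k+1}\le y_k-\beta y_k^2 .$$

As long as $M_{k+1}\ge8$, it follows that $1/y_{k+1}\ge1/y_k+\beta$, while $1/y_{k+1}\le1/\log2$. So $M_k<8$ after $O(r^2)$ steps, however large $M_j$ was.

Next apply (5) with $x=1/2$ to the positive and negative parts of $g_k$ minus a median. This gives $\mathcal E_kg_k\ge c\beta\,\mathrm{Var}\,g_k$. By (6), $\mathrm{Var}\,g_k=M_k-1$ falls below $\epsilon_0$ after a further $O(r^2)$ steps.

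The same argument runs backwards from $g'=1_{\{I_{j+\ell}=J\}}/\Pr(I_{j+\ell}=J)$. For a suitable even $\ell=O(r^2)$, both variances are at most $\epsilon_0$ at $k=j+\ell/2$. Conditional independence given $I_k$ yields

$$|E(gg')-1|=|\mathrm{Cov}(g_k,g'_k)|\le\epsilon_0 .$$

Thus $I_j$ and $I_{j+\ell}$ are $\epsilon_0$-independent. By the Markov property, the whole past and future have the same probability ratios. □

We fix this $\ell$ from now on. For $0\le i\ell<n$, define the block $B_i=\{k:1\le k<n,\ |k-i\ell|<\ell\}$. Each index lies in at most two blocks.

Passing from decay of correlations to block inequalities is standard for spin systems (see [9]). A strategy of this kind was used for biased adjacent transpositions in [12].

**LEMMA 3.4.** *Every $f\ge0$ on $V$ satisfies $\mathrm{Ent}\,f\le3\sum_iE\,\mathrm{Ent}_{B_i}f$.*

**Proof** Let $Y_i=I_{i\ell}$ and $g=E(f\mid Y)$, so that $\mathrm{Ent}\,f=E\,\mathrm{Ent}(f\mid Y)+\mathrm{Ent}\,g$.

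Given $Y$, the stretches between consecutive multiples of $\ell$ are independent, and the stretch following $i\ell$ lies in $B_i$. Entropy tensorizes, and $E\,\mathrm{Ent}_Bf$ increases with $B$. So the first term is at most $\sum_iE\,\mathrm{Ent}_{B_i}f$.

By Theorems 2.2 and 3.3, the second term is at most $2\sum_iE\,\mathrm{Ent}(g\mid Y_{-i})$. Given $Y_{-i}$, the variables inside $B_i$ are independent of those outside. We obtain $g$ from $f$ by averaging over the outside variables and then conditioning on $Y_i$. By convexity of entropy, $E\,\mathrm{Ent}(g\mid Y_{-i})\le E\,\mathrm{Ent}_{B_i}f$. □

**THEOREM 3.5 (EDGE-ISOPERIMETRY).** *If $P$ has range $r\ge1$, then every nonempty $S\subseteq V$ satisfies*

$$\frac{|Cut(S)|}{|S|}\ge\frac cr\log\frac{|V|}{|S|}.$$

**Proof** Condition on the variables outside $B_i$, and apply Lemma 3.2 to the poset that remains, with $W$ its whole index set. Since $\log|B_i|\le\log 2\ell\le Cr$, averaging gives

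$$E\,\mathrm{Ent}_{B_i}1_S\le Cr\sum_{k\in B_i}D_k1_S .$$

Lemma 3.4 now gives $\mathrm{Ent}\,1_S\le Cr\,D1_S$, which is the claim. □

### 3.3 Rapid Mixing

Applying Theorem 2.1 directly to the whole chain would give only $\rho\ge c/(nr)^2$. Applied inside the blocks, it gives the right dependence on $n$.

**THEOREM 3.6.** *The Karzanov–Khachiyan chain on an $n$-element poset of range $r\ge1$ satisfies*

$$\rho\ge\frac c{nr^4},\qquad\tau\le Cnr^4\log n .$$

**Proof** Condition on the variables outside $B_i$, and let $b=|B_i|$. If the remaining poset is totally ordered, then $\mathrm{Ent}_{B_i}(f^2)=0$. Otherwise its own Karzanov–Khachiyan chain has $\Phi(x)\ge c\log(1/x)/(br)$ by Theorem 3.5. By Theorem 2.1, its log-Sobolev constant is at least $c/(br)^2$. Its Dirichlet form carries the factor $1/b$, so

$$E\,\mathrm{Ent}_{B_i}(f^2)\le Cbr^2\sum_{k\in B_i}\mathcal E_kf .$$

Since $b\le Cr^2$, Lemma 3.4 gives $\mathrm{Ent}(f^2)\le Cr^4\sum_k\mathcal E_kf$. The bound on $\tau$ follows from Theorem 2.1 and $|V|\le n!$. □

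**Example 3.7 :** Take two chains $a_1\prec\dots\prec a_{d^2}$ and $b_1\prec\dots\prec b_{d^2}$, and add the relations $a_i\prec b_{i+d}$ and $b_i\prec a_{i+d}$. Put a further chain on top, to reach any size $n\ge2d^2$. The range is $r=2d-1$.

The linear extensions correspond to $\pm1$ bridges $(H_k)$ of length $2d^2$ with $|H_k|\le d$. A move changes the area $F=\sum_kH_k$ by at most 2, so $\sum_k\mathcal E_kF\le2d^2$. By the invariance principle, $F/d^3$ converges in law to the area under a Brownian bridge conditioned to stay in a fixed strip. Hence $\mathrm{Var}\,F\ge cd^6$ and $\lambda\le C/(nr^4)$.

Since $\rho\le\lambda/2$ and $\tau\ge c/\lambda$, on these posets Theorem 3.6 gives $\rho$ to within a constant and $\tau$ to within a factor $O(\log n)$.

## 4. VARIANCE AND CONDUCTANCE ON LINEAR EXTENSIONS

For the cutset expansion we can replace $r$ by $\sigma$. We need three facts about positions, which are proved in the Appendix. The third is a quantitative form of a theorem of Aires and Kahn [1]. Any polynomial bound would do, and we have not optimized the exponent.

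**LEMMA 4.1.** *Suppose $P$ is not totally ordered.*

*(a) We have $\sigma\ge1/2$, and some element $a$ has $\max_k\Pr(\mathrm{pos}_a=k)\le\min\{1/2,\,C/\sigma\}$.*

*(b) For all $a$ and all $T\ge0$, $\ \Pr(|\mathrm{pos}_a-m_a|\ge T)\le Ce^{-cT/\sigma}$.*

*(c) We have $r\le C\sigma^7$.*

### 4.1 Isoperimetry

The obstacle to using Lemma 3.1(ii) is the term $|m_a-m_b|$ in (2). We remove it by adding relations between elements whose means are far apart. How far apart depends on the size of $S$, because most of $S$ has to survive.

**LEMMA 4.2.** *If $S$ is determined by an interval $W$ with $|W|\le r\ell$, and $0<\pi(S)\le1/2$, then $|Cut(S)|\ge c|S|/\sigma$.*

**Proof** Put $x=\pi(S)$, $t=\log(1/x)$ and $N=|P_W|$. By (4) and Lemma 4.1,

$$\log N\le C\log(2+\sigma)\le C\sigma .$$

Let $T=C_1\sigma(t+\log N)$, and let $G$ be the event that $|\mathrm{pos}_a-m_a|\le T$ for all $a\in P_W$. By Lemma 4.1(b), $\pi(G)\ge1-x/10\ge0.95$ for a large enough universal $C_1$.

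Let $V'$ consist of the extensions in which $a$ precedes $b$ whenever $a,b\in P_W$ and $m_b-m_a>2T$. It contains $G$, so it is the set of linear extensions of a poset $P'$. The graph of $P'$ is the subgraph induced on $V'$, and its random point $X'$ is $X$ conditioned on $u\in V'$. The set $S'=S\cap V'$ satisfies

$$|S'|\ge0.9|S|,\qquad|V'\setminus S'|\ge0.9|S|,\qquad x':=|S'|/|V'|\le x/0.95 .$$

Call $a,b\in P_W$ *close* if $|m_a-m_b|\le2T$. Each cut edge of $S'$ in $V'$ belongs to $Cut(S)$ and exchanges a close pair. We apply Lemma 3.1 to $P'$ in two ways.

First, on $G$ the positions of a close pair differ by at most $4T$. Take $R=6T+4\log N+6$. By (3), given any $u\in G$, with probability at least $0.95$ all close pairs have $|X_a-X_b|\le R$. So Lemma 3.1(i) applies with $\theta\ge0.9$. Since $\log(\theta/x')\ge t/2$,

$$\frac{|Cut(S)|}{|S|}\ge\frac{c\,t}{\sigma(t+\log N)}. \tag{7}$$

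This proves the lemma if $t\ge\log N$.

If instead $t<\log N$, then $T\le C\sigma^2$. By (2), every close pair has

$$\mathrm{Var}(X'_a-X'_b)\le\mathrm{Var}(X_a-X_b)/\pi(V')\le C\sigma^2 .$$

Lemma 3.1(ii) completes the proof. □

If $\phi:V\to[0,1]$ is determined by such a $W$, the co-area formula now gives

$$\mathrm{Var}\,\phi\le E|\phi-\mathrm{median}(\phi)|\le C\sigma\sum_{k\in W}D_k\phi. \tag{8}$$

### 4.2 Conductance

We cannot repeat the proof of Theorem 3.5, because $\sigma$, unlike $r$, can increase under conditioning. Instead we separate long windows by short gaps. The windows are nearly independent, so (8) applies to them. On the gaps we pay the larger factor $r$, but we place them where they meet few cut edges.

**THEOREM 4.3 (CONDUCTANCE).** *For every finite poset that is not totally ordered,*

$$c/\sigma\le h\le C/\sigma .$$

*Thus the Karzanov–Khachiyan chain has conductance $\Theta(1/(n\sigma))$. The upper bound is witnessed by a set $\{\mathrm{pos}_a\le k\}$ or its complement.*

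**Proof** For the upper bound, take $a$ from Lemma 4.1(a). No value of $\mathrm{pos}_a$ has probability above $1/2$, so some $S=\{\mathrm{pos}_a\le k\}$ has $1/4\le\pi(S)\le3/4$. Each cut edge moves $a$ from position $k$ to $k+1$. Hence $|Cut(S)|\le|V|\Pr(\mathrm{pos}_a=k)\le C|V|/\sigma$.

For the lower bound, it suffices to show $\mathrm{Var}\,f\le C\sigma Df$ for every $f=1_S$.

*Choosing the gaps.* Divide $\{1,\dots,n-1\}$ into consecutive intervals of length $\ell$, the last possibly shorter. Number them, and split them into $r+1$ classes, possibly empty, by their number modulo $r+1$. Some class contributes at most $Df/(r+1)$ to $\sum_kD_kf$. Call its intervals *gaps*. Call the maximal intervals $W_1,W_2,\dots$ that remain *windows*. Each window has length at most $r\ell$.

Apply Theorem 3.5 conditionally inside each gap $\Gamma$. Since $y(1-y)\le y\log(1/y)$,

$$\Lambda:=\sum_\Gamma E\,\mathrm{Var}_\Gamma f\le Cr\sum_\Gamma\sum_{k\in\Gamma}D_kf\le C\,Df. \tag{9}$$

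Let $Y_i=(I_k)_{k\in W_i}$ and $g=E(f\mid Y)$. Given $Y$, the gaps are independent. So $g$ is obtained from $f$ by applying the commuting operators $E_\Gamma$, and tensorization of variance gives

$$\mathrm{Var}\,f\le\mathrm{Var}\,g+\Lambda. \tag{10}$$

*The variance of $g$.* Fix $i$ and a value $y$ of $Y_{-i}$. Let $Y_i^+$ be $Y_i$ extended by one index on each side. The earlier windows, $Y_i^+$, and the later windows form a three-term Markov sequence, and its consecutive terms are $\epsilon_0$-independent by Theorem 3.3. So the law of $Y_i^+$ given $Y_{-i}=y$ is within a factor 2 of its unconditional law, in both directions.

In particular $\phi=g(Y_i,y)$ is defined on all of $V$, and it is determined by $W_i$. By (8),

$$\mathrm{Var}(g\mid Y_{-i}=y)\le2\,\mathrm{Var}\,\phi\le C\sigma\sum_{k\in W_i}D_k\phi .$$

For $k\in W_i$, the function $|\phi-\phi\circ s_k|$ depends only on $Y_i^+$, and it equals $|g-g\circ s_k|$ when $Y_{-i}=y$. Hence

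$$D_k\phi\le E\big(|g-g\circ s_k|\ \big|\ Y_{-i}=y\big).$$

Averaging over $y$ and using Theorem 2.2, we obtain

$$\mathrm{Var}\,g\le C\sigma\sum_i\sum_{k\in W_i}D_kg. \tag{11}$$

*Returning to $f$.* Let $k$ lie in a window. A window between two gaps has length $r\ell\ge2$, so $k$ is adjacent to at most one gap. If it is adjacent to none, then $s_k$ commutes with every $E_\Gamma$, and $D_kg\le D_kf$. If it is adjacent to $\Gamma$, then $s_k$ commutes with the operators of the other gaps, and

$$D_kg\le D_k(E_\Gamma f)\le D_kf+E|f-E_\Gamma f|=D_kf+2E\,\mathrm{Var}_\Gamma f .$$

The last equality holds because $f$ is an indicator. Each gap is adjacent to at most two such indices, so the double sum in (11) is at most $Df+4\Lambda$. Together with (9), (10) and $\sigma\ge1/2$, this gives $\mathrm{Var}\,f\le C\sigma Df$. □

**Example 4.4 :** Let $P$ be a disjoint union of two or more chains, so that the walk shuffles a multiset by adjacent transpositions. The position of the $i$-th element of a chain of length $j$ has variance

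$$\frac{i(j+1-i)(n+1)(n-j)}{(j+1)^2(j+2)}.$$

If the shortest chain has length $k$, then $\sigma=\Theta(n/\sqrt k)$. So $h=\Theta(\sqrt k/n)$, whatever the other lengths are. Inequality (1) gives only $\Omega(1/n)$.

## 5. CONCLUDING REMARKS

### 5.1 Observations

The KLS theorem entered only through Lemma 3.1(ii), which was used only in the last step of Lemma 4.2. If we use (7) for all $t$, the proof of Theorem 4.3 gives $h\ge c/(\sigma\log(2+\sigma))$ without it.

Theorem 3.5 is nearly sharp for each individual poset. Suppose $|Cut(S)|\ge\alpha|S|\log(1/\pi(S))$ whenever $0<\pi(S)\le1/2$. Let $a$ be incomparable to $r$ elements, and put $F_k=\Pr(\mathrm{pos}_a\le k)$ and $y_k=\log(1/F_k)$. After reversing the order if necessary, at least $r/2$ consecutive values of $k$ have $0<F_k\le1/2$. For these,

$$\alpha y_k\le1-F_{k-1}/F_k\le\min\{1,\ y_{k-1}-y_k\}.$$

It follows that $\alpha\le1/\log2$ and $\log2\le\alpha^{-1}(1+\alpha)^{1-r/2}$. Hence $\alpha\le C\log(2r)/r$.

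For any family of posets that are not totally ordered, the following are equivalent: bounded range, $\rho=\Omega(1/n)$, $\lambda=\Omega(1/n)$, and $h=\Omega(1)$. Indeed, Theorem 3.6 and $\rho\le\lambda/2\le ph$ give the forward implications. Theorem 4.3 and Lemma 4.1(c) close the cycle.

### 5.2 Problems

**Problem 1 :** Theorem 4.3 determines $\Phi(1/2)$. Is $\Phi(x)$, for every $x$, attained up to a constant factor by a set that confines each element to an interval of positions?

**Problem 2 :** Can the range be replaced by the standard deviation in the spectral gap bound that follows from Theorem 3.6? That is, do we always have $\lambda\ge c/(n\sigma^4)$?

## APPENDIX

**Proof of Lemma 4.1(a).** Deleting a unique minimal element only shifts the other positions. So we may assume that $P$ has at least two minimal elements. One of them, $a$, comes first with probability at most $1/2$. Moving $a$ to the front injects $\{\mathrm{pos}_a=k\}$ into $\{\mathrm{pos}_a=1\}$, so every value of $\mathrm{pos}_a$ has probability at most $1/2$. Two independent copies of $\mathrm{pos}_a$ then differ with probability at least $1/2$, which gives $\sigma^2\ge1/4$.

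The largest probability of a log-concave distribution on the integers is at most $C$ divided by its standard deviation (see [1, Proposition 2.3]). By Theorem 2.3, an element of variance $\sigma^2$ therefore has all position probabilities at most $C/\sigma$. Take the better of these two elements. □

**Proof of Lemma 4.1(b).** By Theorem 2.3, the tail $\Pr(\mathrm{pos}_a\ge k)$ is log-concave in $k$. By Chebyshev's inequality it is at least $3/4$ at $\lceil m_a-2\sigma\rceil$ and at most $1/4$ at $\lceil m_a+2\sigma\rceil$. These points are at most $4\sigma+1\le6\sigma$ apart. So beyond the second point the tail shrinks by a factor of at least $3^{1/(6\sigma)}$ at each step. The lower tail is symmetric. □

**Proof of Lemma 4.1(c).** Each element is within $2\sigma$ of its mean with probability at least $3/4$. Hence an interval of length $L$ contains the means of at most

$$\tfrac43(L+4\sigma+1) \tag{12}$$

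elements. For any $J\subseteq P$ we have $|I_k\cap J|=\sum_{a\in J}1_{\{\mathrm{pos}_a\le k\}}$. By (b) and (12), its standard deviation is at most $\sum_aCe^{-c|m_a-k|/\sigma}\le C\sigma$. Writing $\xi_k=1_{\{u_k\in J\}}$, we conclude that for a universal $C_0$ and all $k,M$,

$$\mathrm{Var}(\xi_{k+1}+\dots+\xi_{k+M})\le C_0\sigma^2. \tag{13}$$

We show that a large range produces a long, nearly exchangeable run of the $\xi_k$, which violates (13). Put $M=\lceil64C_0\sigma^3\rceil$. We may assume $r\ge100(M+\sigma)$, since otherwise we are done.

Take an element with $r$ incomparable elements. By (12), their means cannot all be within $r/4$ of its own. So there are incomparable $a,b$ with $m_b-m_a\ge r/4$. Let $J=\{e:e\succeq a\}$, which does not contain $b$, and let $q_k=E\xi_k$.

If $u_k$ and $u_{k+1}$ are incomparable, then $\xi_k\circ s_k=\xi_{k+1}$. Otherwise $\xi_k\circ s_k=\xi_k\le\xi_{k+1}$, because $J$ is closed upwards. So $\xi_{k+1}-\xi_k\circ s_k\ge0$. Since $s_k$ preserves $\pi$, the sequence $q_k$ is nondecreasing, and

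$$0\le E\xi_j\xi_{k+1}-E\xi_j\xi_k\le q_{k+1}-q_k\qquad(j\ne k,k+1). \tag{14}$$

By Chebyshev's inequality, $a$ occupies some position at most $m_a+2\sigma$ with probability at least $1/(8\sigma)$. Likewise $b$ occupies some position at least $m_b-2\sigma$ with probability at least $1/(8\sigma)$. By monotonicity, both $q_k$ and $1-q_k$ are at least $1/(8\sigma)$ for $m_a+2\sigma\le k\le m_b-2\sigma$.

This interval contains at least $r/8$ integers, and hence at least $r/(32M)$ disjoint runs of $2M$ consecutive integers. On one of these runs, $q_k$ increases by at most $\delta=32M/r$.

On that run, all the variances $\mathrm{Var}\,\xi_k$ are within $\delta$ of a number $v\ge1/(16\sigma)$. For $i<j$ in the run, use (14) to move $i$ down to the first index and $j$ up to the last. This changes $E\xi_i\xi_j$ by at most $\delta$, so all the covariances are within $3\delta$ of one number $\kappa$. The sum over the whole run has nonnegative variance, so

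$$0\le2Mv+2M(2M-1)\kappa+12M^2\delta .$$

The sum over its first half therefore has variance at least

$$Mv+M(M-1)\kappa-3M^2\delta\ \ge\ \frac{Mv}2-6M^2\delta\ \ge\ \frac M{32\sigma}-\frac{192M^3}r .$$

By (13), this is at most $C_0\sigma^2\le M/(64\sigma)$. Hence $r\le C\sigma M^2\le C\sigma^7$. □
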